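# The Number of Golub–Kahan Steps Needed for General-Form Tikhonov Regularization with Gaussian Noise in the Operator

Claude

*Autonomous unpublished manuscript*

**Abstract** General-form Tikhonov problems of order $n$ are often projected onto the Krylov subspace generated by Golub–Kahan bidiagonalization of the coefficient matrix. Bazán proposed this approach for noisy matrices, with the parameter chosen by the generalized discrepancy principle (GDP). The method is exact after $n$ steps. We show that few of these steps can be saved when the matrix carries Gaussian noise of a fixed level.

Suppose that the exact matrix has bounded Frobenius norm, that the singular values of the regularization matrix $L$ grow at least like a power of their index, and that the data and the GDP parameter do not degenerate as $n\to\infty$. Then the solution after $k$ steps converges in probability to the GDP solution, in the norm $\|L\cdot\|$, if and only if $n-k=o(\|L^{-1}\|_F^2)$. If $n-k\gg\|L^{-1}\|_F^2$, its Euclidean norm tends to zero. For a scaled first derivative in one dimension even $n-1$ steps are insufficient, whereas after transformation to standard form any number of steps that tends to infinity suffices. The proofs extend a known bound for uniformly random sections of ellipsoids to the Krylov subspaces of a matrix with Gaussian noise.

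**Keywords** Discrete ill-posed problems · General-form Tikhonov regularization · Generalized discrepancy principle · Noisy operator · Golub–Kahan bidiagonalization · Lower bounds

## 1 Introduction

We study discrete ill-posed problems

$$Af=g,\qquad A\in\mathbb R^{n\times n},\quad n\ge 3, \tag{1}$$

for which only perturbed versions of $A$ and $g$ are available. Unmarked norms are 2-norms, and arithmetic is exact. Our assumptions on the data are the following.

**A1:** $A$, $f$ and the given vector $\widetilde g$ are not random, and $\|\widetilde g-g\|\le\delta_g<\|\widetilde g\|$.

**A2:** The given matrix is $\widetilde A=A+E$, where $E$ has independent $N(0,\sigma^2/n)$ entries and $\sigma>0$.

Random errors in $\widetilde g$ that are independent of $E$ can be treated by conditioning. Recall that $\|E\|\to2\sigma$ in probability [7]. Assumption A2 is the noise model used for the integral equations in [1], except that we fix the variance of the entries instead of rescaling $E$ to a prescribed norm.

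For a nonrandom regularization matrix $L$ and a subspace $\mathcal V\subset\mathbb R^n$, put

$$f_\lambda^{\mathcal V}=\operatorname*{argmin}_{x\in\mathcal V}\ \|\widetilde Ax-\widetilde g\|^2+\lambda^2\|Lx\|^2. \tag{2}$$

Given a noise level $\delta_A>0$, the generalized discrepancy principle (GDP) [13] selects the positive root $\lambda^{\mathcal V}$ of

$$D^{\mathcal V}(\lambda)=\|\widetilde Af^{\mathcal V}_\lambda-\widetilde g\|-\delta_g-\delta_A\|Lf_\lambda^{\mathcal V}\|. \tag{3}$$

If there is no such root, we set $\lambda^{\mathcal V}=0$. The corresponding solution is denoted by $f^{\mathcal V}$. We write $\lambda_{\rm GDP}$ and $f_{\rm GDP}$ when $\mathcal V=\mathbb R^n$, and $\lambda^{(k)}$ and $f^{(k)}$ when $\mathcal V$ is the Krylov subspace

$$\mathcal K_k=\mathcal K_k(\widetilde A^T\widetilde A,\widetilde A^T\widetilde g)$$

produced by $k$ steps of Golub–Kahan bidiagonalization (GKB).

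Bazán [1] finds the root of (3) by a fixed-point iteration and combines this with GKB for large problems. For $L=I$, his convergence theorem says that $\lambda_{\rm GDP}$ is reached in at most $n$ steps. For general $L$ he describes two approaches [1, Sect. 4.3]. The first transforms the problem to standard form. The second, which follows Hochstenbach and Reichel [10] (see also [2]), avoids the transformation and computes $f^{(k)}$. It too is exact after $n$ steps, because $\mathcal K_n=\mathbb R^n$. The general-form projection experiments in [1] use the first approach.

We determine how far the bound of $n$ steps can be lowered for the second approach. The answer is governed by

$$\tau=\|L^{-1}\|_F^2.$$

Let $n\to\infty$ with $\sigma$ fixed. We assume that the data are bounded and nondegenerate, that $\|A\|_F^2=o(n/\ln n)$, that the singular values of $L$ grow at least like $j^\alpha$ for some $\alpha>0$, and that $\lambda_{\rm GDP}$ stays away from zero. These conditions are stated as B1–B3 in Sect. 4, and they hold for the first test problem of [1]. Theorem 4.3 then gives the following, with limits in probability.

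- If $(n-k)/\tau\to\infty$, then $\|f^{(k)}\|\to0$, so the relative error tends to 100%.
- We have $\|L(f^{(k)}-f_{\rm GDP})\|\to0$ if and only if $(n-k)/\tau\to0$.
- If $\alpha>1/2$, then all of $f^{(1)},\dots,f^{(n-1)}$ stay away from $f_{\rm GDP}$, even in the Euclidean norm.

For a scaled gradient in one, two and three dimensions, $\tau$ has order $1$, $\ln n$ and $n^{1/3}$, respectively. Under the same assumptions the first approach converges whenever $k\to\infty$, however slowly.

It is well known that $\mathcal K_k$ ignores $L$, and subspaces that take $L$ into account have been proposed [12, 14]. The propagation of right-hand side noise through GKB is studied in [9]. Lower bounds for linear systems in the matrix-vector model [3, 6] rest on specially chosen hard matrices. Here the exact problem is any problem satisfying B1–B3, and another Krylov method solves it quickly. We know of no earlier lower bound of this kind.

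The closest mathematical result is due to Hinrichs, Krieg, Novak, Prochno and Ullrich [8, Theorem 3]. They bound the radius of the section of an ellipsoid by a uniformly distributed subspace, and they identify the role of square summability of the semi-axes. For $A=0$ the subspace $\mathcal K_k$ is uniformly distributed, and our Theorem 3.5 is a version of their bound with a weaker probability estimate.

For $A\ne0$ the subspace is not uniform, since it is drawn toward the dominant singular vectors of $A$. We show that the bound survives with an extra factor of order $1+\|A\|/\sigma$, provided that $\|A\|_F^2\ll\sigma^2n/\ln n$. This factor is necessary. We keep the splitting of [8] into low and high frequencies, but the two Gaussian matrix estimates used there have to be replaced.

Section 2 collects facts about (2) and GKB. Section 3 contains the nonasymptotic estimates for $\mathcal K_k$, and Sect. 4 applies them to GDP. Examples are worked out in Sect. 5, and Sect. 6 concludes.

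## 2 Preliminaries

Let $\ell_1\le\dots\le\ell_n$ be the square roots of the eigenvalues of $L^TL$, with orthonormal eigenvectors $x_1,\dots,x_n$. The orthogonal projector onto a subspace $\mathcal V$ is $\Pi_{\mathcal V}$. We put

$$\operatorname{dist}_L(h,\mathcal V)=\min_{x\in\mathcal V}\|L(x-h)\|,\qquad \operatorname{rad}_L(\mathcal V)=\sup_{0\ne x\in\mathcal V}\frac{\|x\|}{\|Lx\|}.$$

A small value of $\operatorname{rad}_L(\mathcal V)$ means that $\mathcal V$ contains no smooth vector.

The first lemma is elementary and deterministic. It also holds for rectangular $\widetilde A$.

**Lemma 2.1** *Let $L$ be invertible, $\gamma=\|\widetilde A\|/\ell_1$ and $\eta(\lambda)=\|Lf_\lambda^{\mathcal V}\|$. Then $D^{\mathcal V}$ is continuous and nondecreasing, tends to $\|\widetilde g\|-\delta_g$ at infinity, and has at most one positive root. For $\lambda,\mu>0$ the following hold.*

(a) *With $e=|D^{\mathcal V}(\lambda)-D^{\mathcal V}(\mu)|/\delta_A$,*
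$$\|L(f_\lambda^{\mathcal V}-f_\mu^{\mathcal V})\|^2\le e\,(2\eta(\lambda)+e),\qquad \eta(\lambda)\le\|\widetilde g\|/\lambda.$$

(b) $D^{\mathcal V}(\lambda/2)\le D^{\mathcal V}(\lambda)-\dfrac{3\lambda^2}{4\gamma^2+\lambda^2}\,\delta_A\eta(\lambda)$.

(c) *With $f_\lambda=f_\lambda^{\mathbb R^n}$, we have $\|L(f_\lambda^{\mathcal V}-f_\lambda)\|\le(1+\gamma/\lambda)\operatorname{dist}_L(f_\lambda,\mathcal V)$.*

(d) *We always have*
$$\delta_A\|Lf^{\mathcal V}\|\le\|\widetilde g\|. \tag{4}$$
*If $\lambda^{\mathcal V}>0$, then also*
$$\|Lf^{\mathcal V}\|\ge\frac{\|\widetilde g\|-\delta_g}{\delta_A+\gamma},\qquad (\lambda^{\mathcal V})^2\|Lf^{\mathcal V}\|^2\le\|\widetilde A\|\,\|\widetilde g\|\,\|f^{\mathcal V}\|. \tag{5}$$

*Proof* Choose a basis of $\mathcal V$ that is orthonormal for $(Lx)^T(Ly)$ and orthogonal for $(\widetilde Ax)^T(\widetilde Ay)$. The coordinates of $f_\lambda^{\mathcal V}$ have the form $b_i/(\gamma_i^2+\lambda^2)$ with $0\le\gamma_i\le\gamma$. (For singular $\widetilde A$, we define $f_0^{\mathcal V}$ as the limit for $\lambda\to0$.) The residual norm is nondecreasing in $\lambda$, and $\eta$ is strictly decreasing unless it vanishes identically. This gives the opening assertions and $|\eta(\lambda)-\eta(\mu)|\le e$.

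The coordinates keep their signs and decrease in modulus. Hence $\|L(f_\lambda^{\mathcal V}-f_\mu^{\mathcal V})\|^2\le|\eta(\lambda)^2-\eta(\mu)^2|$. Comparison with $x=0$ in (2) bounds both $\lambda\eta(\lambda)$ and the residual norm by $\|\widetilde g\|$. This proves (a).

Halving $\lambda$ multiplies each coordinate by at least $(\gamma^2+\lambda^2)/(\gamma^2+\lambda^2/4)$, which gives (b).

For (c), note that $f_\lambda^{\mathcal V}$ is the best approximation to $f_\lambda$ from $\mathcal V$ in the norm $(\|\widetilde Ax\|^2+\lambda^2\|Lx\|^2)^{1/2}$. This norm lies between $\lambda\|Lx\|$ and $(\gamma+\lambda)\|Lx\|$.

Finally, $D^{\mathcal V}(\lambda^{\mathcal V})\ge0$ whether or not a positive root exists, and (4) follows. At a root $\lambda$, the vector $x=f^{\mathcal V}$ satisfies
$$\|\widetilde g\|\le\delta_g+\delta_A\|Lx\|+\|\widetilde Ax\|,\qquad \lambda^2\|Lx\|^2=(\widetilde Ax)^T(\widetilde g-\widetilde Ax).$$
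These relations give (5). □

We turn to GKB. Let $P_j=I-\sum_{i\le j}v_iv_i^T$ and $Q_j=I-\sum_{i\le j}u_iu_i^T$. Starting from $u_1=\widetilde g/\|\widetilde g\|$, the process computes

$$v_j=\frac{P_{j-1}\widetilde A^Tu_j}{\|P_{j-1}\widetilde A^Tu_j\|},\qquad u_{j+1}=\frac{Q_j\widetilde Av_j}{\|Q_j\widetilde Av_j\|}.$$

In the absence of breakdown it ends with $\widetilde A=UBV^T$, where $U=[u_1,\dots,u_n]$ and $V=[v_1,\dots,v_n]$ are orthogonal and $B$ is lower bidiagonal. The range of $P_k$ is $\mathcal K_k^\perp$.

A random orthogonal matrix $R$ has the *matrix Fisher distribution* with parameter $F$ if its density with respect to Haar measure is proportional to $\exp\operatorname{tr}(F^TR)$ [11]. We use two properties that follow directly from this definition.

- The transpose $R^T$ has the matrix Fisher distribution with parameter $F^T$.
- Condition on the restriction of $R$ to a fixed subspace $\mathcal Z$. Then the remaining isometry $\mathcal Z^\perp\to(R\mathcal Z)^\perp$, written in orthonormal bases, again has a matrix Fisher distribution. Its parameter is a compression of $F$, so it has norm at most $\|F\|$.

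The next lemma describes the distribution of GKB in two ways. For $A=0$ both are classical; see [16].

**Lemma 2.2** *Under A1–A2, GKB almost surely does not break down, and the following hold.*

(a) *Given the vectors computed before $v_j$, the vector $P_{j-1}E^Tu_j$ has distribution $N(0,\frac{\sigma^2}nP_{j-1})$. Given the vectors computed before $u_{j+1}$, the vector $Q_jEv_j$ has distribution $N(0,\frac{\sigma^2}nQ_j)$.*

(b) *Given $U$ and $B$, the matrix $V$ has the matrix Fisher distribution with parameter $F=n\sigma^{-2}A^TUB$.*

*Proof* Suppose that, given $u_1,v_1,\dots,u_j$, the block $Q_{j-1}EP_{j-1}$ is distributed as if $E$ were an independent copy. This is true for $j=1$. The parts $u_j^TEP_{j-1}$ and $Q_jEP_{j-1}$ of the block are conditionally independent, and $v_j$ uses only the first. The second splits in turn into the conditionally independent parts $Q_jEv_j$ and $Q_jEP_j$, and $u_{j+1}$ uses only the first of these. Induction proves (a) and excludes breakdown.

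Replacing $\widetilde A$ by $\widetilde AR$, with $R$ orthogonal, leaves $U$ and $B$ unchanged and replaces $V$ by $R^TV$. For $A=0$, therefore, $V$ is Haar distributed and independent of $(U,B)$. For general $A$, the density of $\widetilde A$ relative to the case $A=0$ is proportional to $\exp(n\sigma^{-2}\operatorname{tr}(A^TUBV^T))$. This proves (b). □

Our estimates involve the quantities

$$\kappa=2+\frac{\|A\|}{\sigma},\qquad \omega_0=\frac{\|A\|_F^2\,(3+2\ln n)}{\sigma^2(n-1)},\qquad \omega=\omega_0+e^{-n/2}.$$

By [5, Theorem II.13], $\mathbb P(\|E\|>3\sigma)\le e^{-n/2}$. The event $\Omega=\{\|B\|\le\|A\|+3\sigma\}$ thus has probability at least $1-e^{-n/2}$. On $\Omega$, the parameter in Lemma 2.2(b) satisfies

$$n+1+2\|F\|\le2\kappa^2n. \tag{6}$$

## 3 The Krylov Subspace of a Noisy Matrix

We assume A1–A2 throughout and write $k=n-m$, where $1\le m\le n-1$. Let $\mathcal Y$ be the span of the last $m$ coordinate vectors, so that $\mathcal K_{n-m}^\perp=V\mathcal Y$.

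Membership in $\mathcal K_{n-m}$ amounts to $m$ linear constraints. We show first that low-frequency vectors violate these constraints by a definite amount. We then show that a high-frequency correction of small $L$-norm cannot repair the violation.

### 3.1 Lower Estimates

**Lemma 3.1** *Let $R\in\mathbb R^{N\times N}$ have the matrix Fisher distribution with parameter $F$, and let $K\ge N+1+2\|F\|$. Let $\xi$ be a fixed unit vector, $y=R\xi$, and $M$ a fixed matrix with $0\preceq M\preceq I$. Then*

$$\mathbb E\exp(-\beta\,y^TMy/2)\le(1+\beta/K)^{-\operatorname{tr}M/2},\qquad\beta\ge0.$$

*Proof* The case $N=1$ is immediate, so let $N\ge2$. The density of $y$ on the unit sphere is

$$p(y)=\text{const}\cdot\int\exp\operatorname{tr}(F^TR_yH)\,dH.$$

Here $R_y$ is any orthogonal matrix with $R_y\xi=y$, and $dH$ is Haar measure on the stabilizer of $\xi$.

A great circle has the form $y(\phi)=G_\phi y(0)$, with $G_\phi$ a plane rotation. Along it we may take $R_{y(\phi)}=G_\phi R_{y(0)}$. The matrix $G_\phi''$ has rank two and norm one, so the exponent has second derivative at least $-2\|F\|$. Now $(\ln p)''$ is a weighted mean of this second derivative plus a variance. Hence $(\ln p)''\ge-2\|F\|$.

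Let $\mathbb E_\beta$ refer to the density proportional to $e^{-W(y)}=p(y)e^{-\beta y^TMy/2}$. Along every great circle,

$$W''\le2\|F\|+\beta\,(y'^TMy'-y^TMy)\le2\|F\|+\beta.$$

We now use a Cramér–Rao argument. Fix a unit vector $e$ and write $y=e\sin\phi+z\cos\phi$, where $z\perp e$, $\|z\|=1$ and $|\phi|\le\pi/2$. Under $\mathbb E_\beta$, and given $z$, the angle has density proportional to $e^{-W(\phi)}\cos^{N-2}\phi$. Denote means with respect to this density by $\langle\cdot\rangle$, and put

$$\Gamma=(N-1)\sin\phi+W'\cos\phi,\qquad q=\langle\sin^2\phi\rangle.$$

Integration by parts gives $\langle\psi'\cos\phi\rangle=\langle\psi\Gamma\rangle$ for smooth $\psi$. The choices $\psi=\sin\phi$ and $\psi=\Gamma$ yield

$$\langle\Gamma\sin\phi\rangle=1-q,\qquad \langle\Gamma^2\rangle=N-1+\langle W''\cos^2\phi\rangle-\langle\Gamma\sin\phi\rangle\le K+\beta-2.$$

By the Cauchy–Schwarz inequality, $1-2q\le(1-q)^2\le q(K+\beta-2)$. Thus $q\ge1/(K+\beta)$.

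Average over $z$, and let $e$ run through an eigenbasis of $M$. We obtain

$$-\frac{d}{d\beta}\ln\mathbb E\,e^{-\beta y^TMy/2}=\frac12\,\mathbb E_\beta\,y^TMy\ge\frac{\operatorname{tr}M}{2(K+\beta)}.$$

Integration from $0$ to $\beta$ completes the proof. □

To pass from one vector to a subspace, we reduce a smallest singular value to distances between a vector and a subspace. This device is familiar from smoothed analysis [4, 15].

**Lemma 3.2** *Let $R$ and $K$ be as in Lemma 3.1. Let $\mathcal S$ be a fixed subspace of dimension $d\ge1$, and let $H$ be a fixed matrix with $\|H\|\le1$ and $p=\|H\|_F^2\ge2d-1$. For $t\ge1$, with probability at least $1-t^{-(p+1)/2}\ge1-1/t$,*

$$\|HRs\|\ge\frac1{10t}\sqrt{\frac p{2K}}\;\|s\|\qquad\text{for all }s\in\mathcal S.$$

*Proof* Put $\nu=p-d+1$, so that $\nu\ge(p+1)/2\ge d$. For a unit vector $\xi\in\mathcal S$, let $\mathcal Z=\mathcal S\cap\xi^\perp$, and let $\Delta(\xi)$ be the distance from $HR\xi$ to $HR\mathcal Z$.

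Condition on the restriction of $R$ to $\mathcal Z$. Then $\Delta(\xi)^2=y^TMy$, where $y=R\xi$ and the matrix $M=H^T(I-\Pi_{HR\mathcal Z})H$ is fixed. It satisfies $0\preceq M\preceq I$ and $\operatorname{tr}M\ge\nu$, and it vanishes on $R\mathcal Z$. Apply Lemma 3.1 to the remaining isometry, with $\beta=K/\epsilon^2$. Markov's inequality gives

$$\mathbb P\big(\Delta(\xi)^2\le\epsilon^2\nu/K\big)\le e^{\nu/2}(1+\epsilon^{-2})^{-\nu/2}\le(\sqrt e\,\epsilon)^\nu.$$

The unit sphere of $\mathcal S$ has a $1$-net with at most $3^d\le3^\nu$ points. For each unit vector $s\in\mathcal S$ some net point $\xi$ satisfies $s^T\xi\ge1/2$, and then $\|HRs\|\ge\Delta(\xi)/2$. Take $\epsilon=1/(5t)$ and apply the union bound, noting that $3\sqrt e<5$. □

### 3.2 An Upper Estimate

For a uniformly distributed subspace we would have $\mathbb EP_{n-m}=(m/n)I$. The next lemma shows that the corresponding tail bound survives the presence of $A$, with no loss in the constant.

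**Lemma 3.3** *For every fixed matrix $M$ with $n$ rows and every $t\ge1$,*

$$\mathbb P\Big(\|P_{n-m}M\|_F^2>t\,\frac mn\,\|M\|_F^2\Big)\le\frac1t+\omega_0.$$

*Proof* We construct a random variable $Z\in(0,1]$ such that

$$\mathbb E[ZP_{n-m}]\preceq\frac mnI,\qquad \mathbb E(1-Z)\le\omega_0. \tag{7}$$

The lemma then follows from Markov's inequality, because every event $\mathcal E$ satisfies $\mathbb P(\mathcal E)\le\mathbb E[Z1_{\mathcal E}]+\mathbb E(1-Z)$.

*One step.* Let $q\ge2$, $a\in\mathbb R^q$, $z\sim N(0,I_q)$ and $w=(a+z)/\|a+z\|$. We claim that

$$\mathbb E\,ww^T\succeq(q+\|a\|^2)^{-1}I. \tag{8}$$

Let $e\perp a$ be a unit vector. The squared norm of the part of $a+z$ orthogonal to $e$ is noncentral chi-squared. It can be represented as $\chi^2_{q-1+2J}$, where $J$ is Poisson with mean $\|a\|^2/2$. Hence

$$\mu:=\mathbb E(e^Tw)^2=\mathbb E\frac1{q+2J}\in\Big[\frac1{q+\|a\|^2},\frac1q\Big],$$

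where the lower bound is Jensen's inequality. By symmetry, $\mathbb Eww^T$ has eigenvalue $\mu$ on $a^\perp$ and eigenvalue $1-(q-1)\mu\ge1/q$ along $a$. This proves (8).

*Construction of $Z$.* List the GKB vectors in order as $w_{2j-1}=u_j$ and $w_{2j}=v_j$, and let $\mathcal F_i$ be the $\sigma$-field generated by $w_1,\dots,w_i$. Put $\Pi_{2j-1}=Q_j$ and $\Pi_{2j}=P_j$. Then $\Pi_i$ has rank $r_i=n-\lceil i/2\rceil$, and $\Pi_i=\Pi_{i-2}-w_iw_i^T$ for $i\ge2$. Define

$$N_{2j-1}=\frac n{\sigma^2}\|Q_jAP_{j-1}\|_F^2,\qquad N_{2j}=\frac n{\sigma^2}\|Q_jAP_j\|_F^2.$$

Let $2\le i\le2n-2$. By Lemma 2.2(a), given $\mathcal F_{i-1}$, the vector $w_i$ is distributed like $w$ above, in the range of $\Pi_{i-2}$. The parameters are $q=r_{i-2}=r_i+1$ and $\|a\|^2=N_{i-2}-N_{i-1}$.

Set $c_i=1/(r_i(r_i+1))$, $Z_0=Z_1=1$, and

$$Z_i=Z_{i-1}\exp\big(-c_i(N_{i-2}-N_{i-1})\big),\qquad Z=Z_{2n-2}.$$

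The sequence $Z_i$ is nonincreasing, and $Z_i$ is $\mathcal F_{i-1}$-measurable. Since

$$1-\frac1{q+\|a\|^2}\le\frac{q-1}q\Big(1+\frac{\|a\|^2}{q(q-1)}\Big),$$

inequality (8) gives

$$\mathbb E[Z_i\Pi_i\mid\mathcal F_{i-1}]\preceq\frac{r_i}{r_{i-2}}\,Z_{i-1}\Pi_{i-2}. \tag{9}$$

Iterating (9) over even $i$ and using the monotonicity of $Z_i$ proves the first part of (7).

*Size of $Z$.* The quantity $N_i$ is a positive linear functional of $\Pi_i$ with $\mathcal F_{i-1}$-measurable coefficients. The value of this functional at $\Pi_{i-2}$ is $N_{i-1}$. By (9), the numbers $y_i=\mathbb E[Z_iN_i]$ therefore satisfy $y_i\le(r_i/r_{i-2})y_{i-1}$. Consequently

$$y_i\le r_ir_{i-1}\,b\quad(i\ge1),\qquad b=\frac{N_0}{n(n-1)}=\frac{\|A\|_F^2}{\sigma^2(n-1)}.$$

Moreover,
$$Z_{i-1}-Z_i\le c_iZ_{i-1}(N_{i-2}-N_{i-1})\le c_i(Z_{i-2}N_{i-2}-Z_{i-1}N_{i-1}).$$
Summation by parts yields

$$\mathbb E(1-Z)\le c_2y_0+\sum_{i=3}^{2n-2}(c_i-c_{i-1})\,y_{i-2}.$$

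Here $c_2y_0=b$, and the terms with even $i$ vanish. For odd $i$ and $r=r_i$,

$$c_i-c_{i-1}=\frac2{r(r+1)(r+2)},\qquad y_{i-2}\le(r+1)(r+2)\,b.$$

Hence $\mathbb E(1-Z)\le b\,\big(1+2\sum_{r=1}^{n-2}1/r\big)\le\omega_0$. □

### 3.3 Absence of Smooth Vectors

Lemma 3.3 controls only a Frobenius norm. To obtain the right dependence on $m$, we discard up to half of the constraints before applying Lemma 3.2.

**Lemma 3.4** *Let $\mathcal S$ be a fixed subspace of dimension $d$, where $1\le d\le m/4+1$. Let $M$ be a fixed matrix with range in $\mathcal S^\perp$, and let $t\ge1$. With probability at least $1-2/t-\omega$, all $s\in\mathcal S$ and $z$ with $s+Mz\in\mathcal K_{n-m}$ satisfy*

$$\|s\|\le104\,t^{3/2}\kappa\,\frac{\|M\|_F}{\sqrt m}\,\|z\|.$$

*Proof* Put $\theta=\sqrt{2t/n}\,\|M\|_F$. Split the singular value decomposition as $M=M_1+M_2$, where $M_1$ contains the singular values larger than $2\theta$. Let $\mathcal T\subset\mathcal S^\perp$ be the range of $M_1$. By Lemma 3.3, the event

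$$\mathcal G=\{\|\Pi_{\mathcal Y}V^TM_1\|_F^2\le m\theta^2/2\}$$

has probability at least $1-1/t-\omega_0$.

Condition on $U$, $B$ and the restriction of $V^T$ to $\mathcal T$. These data determine whether $\Omega\cap\mathcal G$ occurs, and we assume that it does.

The map $w\mapsto M_1^TVw$ on $\mathcal Y$ is now fixed, and fewer than $m/2$ of its singular values exceed $\theta$. The remaining right singular vectors span a fixed subspace $\mathcal Y_0\subset\mathcal Y$ of dimension $p>m/2$. On this subspace,

$$\|M_1^TVw\|\le\theta\|w\|,\qquad\text{and hence}\qquad\|\Pi_{\mathcal T}Vw\|\le\|w\|/2.$$

For $w\in\mathcal Y_0$, let $w'$ be its orthogonal projection onto $(V^T\mathcal T)^\perp$. Then $\|w'\|^2\ge\frac34\|w\|^2$. The vectors $w'$ therefore form a fixed subspace $\mathcal Y_1\subset(V^T\mathcal T)^\perp$ of dimension $p$.

The isometry $V^T:\mathcal T^\perp\to(V^T\mathcal T)^\perp$ has a conditional matrix Fisher distribution. By (6), the value $K=2\kappa^2n$ is admissible for it. Also $p>m/2\ge2d-2$, so $p\ge2d-1$. Lemma 3.2 with $H=\Pi_{\mathcal Y_1}$ shows that, with conditional probability at least $1-1/t$,

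$$\|\Pi_{\mathcal Y_1}V^Ts\|\ge\frac1{20t\kappa}\sqrt{\frac m{2n}}\;\|s\|\qquad\text{for all }s\in\mathcal S. \tag{10}$$

Now let $s+Mz\in\mathcal K_{n-m}$ and $w\in\mathcal Y_0$. Since $s\perp\mathcal T$ and $Vw\perp\mathcal K_{n-m}$,

$$w'^TV^Ts=w^TV^Ts=-(M^TVw)^Tz.$$

Furthermore,

$$\|M^TVw\|^2=\|M_1^TVw\|^2+\|M_2^TVw\|^2\le5\theta^2\|w\|^2\le\tfrac{20}3\theta^2\|w'\|^2.$$

Thus $\|\Pi_{\mathcal Y_1}V^Ts\|\le\sqrt{20/3}\,\theta\|z\|$. Together with (10), this gives the assertion with the constant $40\sqrt{20/3}<104$. □

We can now state the two main results of this section.

**Theorem 3.5** *Assume A1–A2. Let $1\le m\le n-1$, $d=\lfloor m/4\rfloor+1$ and $t\ge1$. Let $L$ be any fixed matrix with $n$ columns and $\ell_{d+1}>0$. With probability at least $1-2/t-\omega$,*

$$\frac1{\ell_{m+1}}\le\operatorname{rad}_L(\mathcal K_{n-m})\le\frac1{\ell_{d+1}}+104\,t^{3/2}\kappa\Big(\frac1m\sum_{j>d}\ell_j^{-2}\Big)^{1/2}. \tag{11}$$

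*The left inequality holds for every subspace of codimension $m$. If $L$ is invertible, the right-hand side is at most $105\,t^{3/2}\kappa\sqrt{\tau/m}$.*

*Proof* A subspace of codimension $m$ meets $\operatorname{span}\{x_1,\dots,x_{m+1}\}$ nontrivially. This gives the left inequality.

For the right inequality, take
$$\mathcal S=\operatorname{span}\{x_1,\dots,x_d\},\qquad M=\sum_{j>d}\ell_j^{-1}x_jx_j^T.$$
Every $x$ equals $\Pi_{\mathcal S}x+Mz$ with $z=(L^TL)^{1/2}x$. Here $\|z\|=\|Lx\|$ and $\|Mz\|\le\|Lx\|/\ell_{d+1}$. Now apply Lemma 3.4.

The last assertion follows from $\ell_{d+1}^{-2}\le\tau/(d+1)\le4\tau/m$ and $\kappa\ge2$. □

Suppose that $\ell_j\asymp j^\alpha$ with $\alpha>1/2$, and that $\omega$ is small. Then both sides of (11) have order $m^{-\alpha}$, apart from the factor $\kappa$. Up to this factor, no subspace of the same dimension is poorer in smooth vectors than $\mathcal K_{n-m}$.

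**Theorem 3.6** *Assume A1–A2. Let $L$ be invertible, let $h\neq0$ be a fixed vector, and let $1\le m\le n-1$ and $t\ge1$.*

(a) *With probability at least $1-2/t-\omega$,*
$$\operatorname{dist}_L(h,\mathcal K_{n-m})\ge\frac{\|h\|}{\ell_1^{-1}+104\,t^{3/2}\kappa\sqrt{\tau/m}}.$$

(b) *If $2m-1\le\ell_1^2\tau$, then with probability at least $1-2/t-\omega$,*
$$\operatorname{dist}_L(h,\mathcal K_{n-m})\le20\,t^{3/2}\kappa\sqrt{m/\tau}\;\|h\|.$$

*Proof* For (a), take $\mathcal S=\operatorname{span}\{h\}$ and $M=\Pi_{\mathcal S^\perp}L^{-1}$, so that $\|M\|_F^2\le\tau$. For $x\in\mathcal K_{n-m}$ put $z=L(x-h)$. Then
$$x=\Pi_{\mathcal S}x+Mz,\qquad \|\Pi_{\mathcal S}x\|\ge\|h\|-\|z\|/\ell_1,$$
and Lemma 3.4 gives the claim.

For (b), the orthogonal complement of $L\mathcal K_{n-m}$ is $L^{-T}V\mathcal Y$. Hence

$$\operatorname{dist}_L(h,\mathcal K_{n-m})=\max_{w\in\mathcal Y,\ \|w\|=1}\frac{|h^TVw|}{\|L^{-T}Vw\|}.$$

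By Lemma 3.3, the numerator is at most $\sqrt{tm/n}\,\|h\|$, except with probability $1/t+\omega_0$. For the denominator, condition on $(U,B)$ in the event $\Omega$. Apply Lemma 3.2 with $R=V$, $\mathcal S=\mathcal Y$, $H=\ell_1L^{-T}$ and $K=2\kappa^2n$. This bounds the denominator below by $\sqrt{\tau/n}/(20t\kappa)$, except with conditional probability $1/t$. □

## 4 The Projection Approach with the Parameter Chosen by GDP

We now consider a family of problems indexed by $n$ that satisfies A1–A2. Limits of random variables are taken in probability as $n\to\infty$. "With high probability" means with probability tending to one. The letters $c$ and $C$ denote positive constants independent of $n$. We use the following assumptions.

**B1:** The level $\sigma$ is fixed. The norms $\|A\|$, $\|\widetilde g\|$ and $\|Lf\|$ are bounded, $\|\widetilde g\|-\delta_g\ge c$, and $\|A\|_F^2=o(n/\ln n)$. The number $\delta_A$, which may depend on $E$, converges to a constant $\bar\delta>0$.

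**B2:** The matrix $L$ is invertible, and $\ell_j\ge cj^\alpha$ for all $j$, with a fixed $\alpha>0$.

**B3:** There is a constant $\lambda_0>0$ such that $\lambda_{\rm GDP}\ge\lambda_0$ with high probability.

The conditions on $A$ hold for Galerkin discretizations, in orthonormal bases, of any square-integrable kernel. The choice $\delta_A=\|E\|$ gives $\bar\delta=2\sigma$. Assumption B2 describes a differential operator scaled so that $\|L^{-1}\|$ stays bounded, as recommended for GDP in [1, 13]. A rectangular $L$ of full column rank may be replaced by $(L^TL)^{1/2}$.

Under B1–B2, $\kappa$ is bounded, $\omega\to0$, and $\gamma\le C$ with high probability. Since $\widetilde A$ is almost surely invertible, $\lambda_{\rm GDP}>0$.

Given B1–B2, a sufficient condition for B3 is

$$\frac{\bar\delta\,(\|\widetilde g\|-\delta_g)}{\bar\delta+(\|A\|+2\sigma)/\ell_1}\ge\sigma\|f\|+c\qquad\text{for large }n. \tag{12}$$

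Indeed, (5) and (12) show that the residual norm of $f_{\rm GDP}$ is at least $\delta_g+\sigma\|f\|+c-o(1)$. Comparison with $x=f$ in (2) shows that it is at most $\delta_g+\|Ef\|+\lambda_{\rm GDP}\|Lf\|$. Since $\|Ef\|-\sigma\|f\|\to0$, we get $\lambda_{\rm GDP}\|Lf\|\ge c-o(1)$.

Theorem 3.6 concerns a fixed vector, whereas $f_{\rm GDP}$ depends on $E$. The next lemma removes this dependence.

**Lemma 4.1** *Under B1–B3 there are nonrandom vectors $h=h_n$ such that $\|L(f_{\rm GDP}-h)\|\to0$. For large $n$ they satisfy $\|Lh\|\le C$ and $\|h\|\ge c$.*

*Proof* Put
$$\widehat A=\begin{pmatrix}A\\ \sigma I\end{pmatrix},\qquad \widehat g=\begin{pmatrix}\widetilde g\\0\end{pmatrix}.$$
We claim that

$$\|L^{-T}(\widetilde A^T\widetilde A-\widehat A^T\widehat A)L^{-1}\|\to0,\qquad\|L^{-T}(\widetilde A^T\widetilde g-\widehat A^T\widehat g)\|\to0. \tag{13}$$

The two differences are $A^TE+E^TA+E^TE-\sigma^2I$ and $E^T\widetilde g$. Their norms are at most $C$ with high probability. Each of their entries in the basis $\{x_j\}$ has mean zero and variance $O(1/n)$. For fixed $J$, the entries with indices at most $J$ therefore contribute $o(1)$ to (13), and the others contribute at most $C/\ell_{J+1}$. By B2, letting $J\to\infty$ proves (13).

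Let $\widehat f_\lambda$ and $\widehat D$ be defined by (2) and (3) on $\mathbb R^n$, with $\widehat A,\widehat g,\bar\delta$ in place of $\widetilde A,\widetilde g,\delta_A$. They are not random. The normal equations for $Lf_\lambda$ and $L\widehat f_\lambda$ have matrices bounded below by $\lambda^2I$. Hence (13) gives

$$\sup_{\lambda\ge\lambda_0}\|L(f_\lambda-\widehat f_\lambda)\|\to0.$$

Expanding the squared residual norms and using (13) again gives
$$\sup_{\lambda\ge\lambda_0}|D^{\mathbb R^n}(\lambda)-\widehat D(\lambda)|\to0.$$
By B3, it follows that $\widehat D(\lambda_{\rm GDP})\to0$.

Choose a nonrandom $\mu\ge\lambda_0$ that minimizes $|\widehat D|$ on $[\lambda_0,\infty)$ to within $1/n$, and put $h=\widehat f_\mu$. Then $\widehat D(\mu)\to0$ as well. Lemma 2.1(a), applied to $\widehat A$ and $\widehat g$, yields $\|L(\widehat f_{\lambda_{\rm GDP}}-h)\|\to0$ and $\|Lh\|\le\|\widetilde g\|/\lambda_0$. Therefore $\|L(f_{\rm GDP}-h)\|\to0$.

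Finally, (5) and B3 give $\|f_{\rm GDP}\|\ge c$ with high probability. This implies the lower bound on $\|h\|$. □

**Lemma 4.2** *Under B1–B3, let $\mathcal V=\mathcal V_n$ be random subspaces with $\operatorname{dist}_L(f_{\rm GDP},\mathcal V)\to0$. Then $\lambda^{\mathcal V}>0$ with high probability, and $\|L(f^{\mathcal V}-f_{\rm GDP})\|\to0$.*

*Proof* Let $\lambda=\lambda_{\rm GDP}$. Lemma 2.1(c) gives $\|L(f_\lambda^{\mathcal V}-f_{\rm GDP})\|\to0$, and so $D^{\mathcal V}(\lambda)\to0$. By (5), applied to $f_{\rm GDP}$, we also have $\|Lf_\lambda^{\mathcal V}\|\ge c$ with high probability.

Lemma 2.1(b) now shows that $D^{\mathcal V}(\lambda/2)<0$ with high probability, so a positive root exists. Lemma 2.1(a) with $\mu=\lambda^{\mathcal V}$ gives $\|L(f^{\mathcal V}-f_\lambda^{\mathcal V})\|\to0$. □

The following is our main result.

**Theorem 4.3** *Assume A1–A2 and B1–B3. Let $\tau=\|L^{-1}\|_F^2$, and let $m=m_n\in\{1,\dots,n-1\}$ be nonrandom.*

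(a) *Suppose that $m/\tau\to\infty$. With high probability, the projected discrepancy equation has a positive root for every $k\le n-m$, and*
$$\max_{1\le k\le n-m}\|f^{(k)}\|\to0,\qquad\max_{1\le k\le n-m}\lambda^{(k)}\to0.$$
*In particular, $\|f^{(k)}-f\|/\|f\|\to1$ uniformly in these $k$. This part does not require B3.*

(b) *We have $\|L(f^{(n-m)}-f_{\rm GDP})\|\to0$ if and only if $m/\tau\to0$.*

(c) *Suppose that $\alpha>1/2$. For every $\epsilon>0$ there is $c_\epsilon>0$ such that, for all large $n$,*
$$\mathbb P\Big(\min_{1\le k\le n-1}\|f^{(k)}-f_{\rm GDP}\|\ge c_\epsilon\Big)\ge1-\epsilon.$$

*Proof* (a) The Krylov subspaces are nested, so (4) gives

$$\max_{k\le n-m}\|f^{(k)}\|\le\operatorname{rad}_L(\mathcal K_{n-m})\,\|\widetilde g\|/\delta_A. \tag{14}$$

The right-hand side tends to zero by Theorem 3.5.

Next, $\widetilde g^TAf\ge\|\widetilde g\|(\|\widetilde g\|-\delta_g)\ge c$. Since $\|f\|\le C$ and $\widetilde g^TEf\to0$, it follows that $\|\widetilde A^T\widetilde g\|\ge c$ with high probability.

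If $\lambda^{(k)}=0$, then $f^{(k)}$ is the least squares solution on $\mathcal K_k$. Testing its normal equations with $\widetilde A^T\widetilde g\in\mathcal K_k$ gives $\|\widetilde A^T\widetilde g\|\le\|\widetilde A\|^2\|f^{(k)}\|$. By (14), with high probability this is impossible for all $k\le n-m$.

The roots are thus positive, and (5) with (14) shows that they tend to zero uniformly. The statement on the relative error follows from $\|A\|\,\|f\|\ge\|\widetilde g\|-\delta_g\ge c$.

(b) Let $h$ be as in Lemma 4.1. If $m/\tau\to0$, Theorem 3.6(b) applies for large $n$ and gives $\operatorname{dist}_L(h,\mathcal K_{n-m})\to0$. Lemmas 4.1 and 4.2 then give convergence.

Otherwise $m/\tau\ge c$ along a subsequence. Theorem 3.6(a) with $t=4$ gives $\operatorname{dist}_L(h,\mathcal K_{n-m})\ge c$ along it, with probability at least $1/2-o(1)$. By Lemma 4.1, no choice of vectors from $\mathcal K_{n-m}$ then converges to $f_{\rm GDP}$ in the norm $\|L\cdot\|$.

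(c) For a constant $\mu>0$, let $L_\mu=(I+\mu^2L^TL)^{1/2}$. Since $\alpha>1/2$,

$$\|L_\mu^{-1}\|^2\le\|L_\mu^{-1}\|_F^2\le\int_0^\infty\frac{dx}{1+c^2\mu^2x^{2\alpha}}=C\mu^{-1/\alpha}.$$

We may assume $\epsilon<1$. Apply Theorem 3.6(a) to $L_\mu$ and $h$, with $m=1$ and $t=4/\epsilon$. With probability at least $1-\epsilon/2-\omega$, every $x\in\mathcal K_{n-1}$ satisfies

$$\|x-h\|+\mu\|L(x-h)\|\ge\|L_\mu(x-h)\|\ge c'\mu^{1/(2\alpha)}.$$

Here $c'>0$ depends on $\epsilon$ but not on $\mu$ or $n$. By (4), with high probability $\|L(f^{(k)}-h)\|\le C$ for all $k$. On the intersection of these events,

$$\min_{k\le n-1}\|f^{(k)}-h\|\ge c'\mu^{1/(2\alpha)}-C\mu.$$

Because $1/(2\alpha)<1$, the right-hand side is a positive constant for a sufficiently small fixed $\mu$. Since $\|f_{\rm GDP}-h\|\to0$, the proof is complete. □

Parts (a) and (c) hold simultaneously for all the indicated $k$, so no stopping rule can avoid them.

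For comparison, we record the behavior of the first approach in [1, Sect. 4.3]. The approximation argument is standard.

**Theorem 4.4** *Assume A1–A2 and B1–B3. Let $\overline A=\widetilde AL^{-1}$ and $\mathcal W_k=L^{-1}\mathcal K_k(\overline A^T\overline A,\overline A^T\widetilde g)$. Then $\|L(f^{\mathcal W_k}-f_{\rm GDP})\|\to0$ for every sequence $k=k_n\to\infty$.*

*Proof* Put $\lambda=\lambda_{\rm GDP}$, $y=Lf_{\rm GDP}$ and $X=(\gamma^2I-\overline A^T\overline A)/(\gamma^2+\lambda^2)$. The normal equations give

$$y-X^ky=\frac1{\gamma^2+\lambda^2}\sum_{i<k}X^i\,\overline A^T\widetilde g\ \in\ L\mathcal W_k.$$

Hence $\operatorname{dist}_L(f_{\rm GDP},\mathcal W_k)\le(1+\lambda^2/\gamma^2)^{-k}\|y\|\to0$, and Lemma 4.2 applies. □

## 5 Examples

The examples below are analytical; we report no computations. Let $T$ be the tridiagonal matrix with $2$ on the diagonal and $-1$ beside it.

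**Example 1: the deriv2 problem.** This is Example 1 of [1]. The matrix $A$ is, up to sign, the Galerkin matrix of the Green function of $-d^2/ds^2$ on $[0,1]$ with Dirichlet conditions. The vector $f$ contains the midpoint values of $4s(s-1)$, multiplied by $n^{-1/2}$. The regularization matrix is $L=\frac{n+1}\pi T^{1/2}$. Thus

$$\ell_j=\frac{2(n+1)}\pi\sin\frac{j\pi}{2(n+1)}\in\Big[\frac{2j}\pi,\,j\Big],\qquad\ell_1\to1,$$

and B2 holds with $\alpha=1$. The norm $\|Lf\|$ is bounded, because the end values and the successive differences of $f$ are $O(n^{-3/2})$. Also,

$$\|A\|_F^2\le\tfrac1{90},\qquad\|A\|\to\pi^{-2},\qquad\|f\|^2\to\tfrac8{15},\qquad\|g\|^2\to\tfrac{31}{5670}.$$

It follows that $\|g\|\ge0.99\,\|A\|\,\|f\|$ for large $n$.

Take a relative noise level $0<\varepsilon\le0.1$, which includes the levels used for this problem in [1]. Put $\delta_g=\varepsilon\|g\|$, $2\sigma=\varepsilon\pi^{-2}$ and $\delta_A=\|E\|$. Then B1 holds. Up to $o(1)$, the left-hand side of (12) is at least

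$$2\cdot0.99\cdot\frac{1-2\varepsilon}{1+2\varepsilon}\,\sigma\|f\|\ge1.3\,\sigma\|f\|.$$

So B3 holds too. By Theorem 4.3(c), the second approach needs all $n$ steps to reproduce $f_{\rm GDP}$ asymptotically.

Explicit bounds follow from (11) and (14). With probability at least $1-2/t-\omega$,

$$\frac1{m+1}\le\operatorname{rad}_L(\mathcal K_{n-m})\le\frac{330\,t^{3/2}\kappa}m,\qquad\max_{k\le n-m}\|f^{(k)}\|\le\frac{330\,t^{3/2}\kappa\,\|\widetilde g\|}{\delta_A\,m}.$$

We have not optimized the constants. For $\varepsilon=0.03$, the number $\omega$ drops below one only for $n$ beyond $10^5$.

**Example 2: gradient penalties.** Consider a grid with $n=N^q$ points in $q$ dimensions. Let $L$ be $N+1$ times the square root of the Kronecker sum of $q$ copies of the $N\times N$ matrix $T$. Then $\|Lx\|$ is the norm of the discrete gradient with Dirichlet conditions.

The eigenvalues of $L^TL$ are indexed by $\mathbf j\in\{1,\dots,N\}^q$ and lie between $4\|\mathbf j\|^2$ and $\pi^2\|\mathbf j\|^2$. Hence B2 holds with $\alpha=1/q$, and $\tau\asymp\sum_{\mathbf j}\|\mathbf j\|^{-2}$. For data satisfying A1–A2, B1 and B3, Theorem 4.3 gives Table 1.

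**Table 1** Behavior of the projected solution for gradient penalties

| $q$ | Order of $\tau$ | Convergence to $f_{\rm GDP}$ in the $L$-norm if and only if | Euclidean norm tends to zero if |
|---|---|---|---|
| 1 | $1$ | $k=n$ for all large $n$ | $n-k\to\infty$ |
| 2 | $\ln n$ | $n-k=o(\ln n)$ | $n-k\gg\ln n$ |
| 3 | $n^{1/3}$ | $n-k=o(n^{1/3})$ | $n-k\gg n^{1/3}$ |

**Example 3: the role of the noise.** Keep $L$ from Example 1. Let $A=a\,x_1x_1^T$ with fixed $a>0$, and let $f=x_1$, $\widetilde g=ax_1$ and $\delta_g=0$.

If $E=0$, then $\mathcal K_1=\operatorname{span}\{x_1\}$ contains every Tikhonov solution, so one step is exact. Under A2 with $\delta_A=\|E\|$, condition (12) holds whenever $0<\sigma<a/4$. Theorem 4.3(c) then shows that $n-1$ steps are insufficient for large $n$. Thus any fixed noise level in this range, however small, raises the required number of steps from $1$ to $n$.

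The same example shows that the factor $\kappa$ in (11) is necessary. The subspace $\mathcal K_1$ is spanned by $ax_1+E^Tx_1$. Since $\operatorname{tr}L^TL=2n(n+1)^2/\pi^2$, Chebyshev's inequality gives

$$\|ax_1+E^Tx_1\|^2\to a^2+\sigma^2,\qquad n^{-2}\|L(ax_1+E^Tx_1)\|^2\to2\sigma^2/\pi^2.$$

Therefore

$$n\operatorname{rad}_L(\mathcal K_1)\to\frac\pi{\sqrt2}\sqrt{1+\frac{a^2}{\sigma^2}}\ \ge\ \frac\pi{\sqrt{10}}\,\kappa.$$

For $m=n-1$ and fixed $t$, this matches the upper bound in (11) up to a constant.

## 6 Conclusions

We have determined how many GKB steps can be saved when a general-form Tikhonov problem with Gaussian operator noise is projected onto $\mathcal K_k$. Under B1–B3, convergence to the GDP solution in the norm $\|L\cdot\|$ survives exactly when $o(\|L^{-1}\|_F^2)$ steps are omitted. Omitting many more than $\|L^{-1}\|_F^2$ steps drives the computed solution to zero. For the first test problem of [1], the bound of $n$ steps cannot be lowered even by one.

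The obstruction lies in the subspace, so it is unaffected by the choice of root finder or stopping rule. Transformation to standard form removes it. Our results concern independent Gaussian errors of a fixed level in the entries of the matrix. They make no assertion about structured perturbations, such as errors in a smooth kernel.

## References

1. Bazán, F.S.V.: Simple and efficient determination of the Tikhonov regularization parameter chosen by the generalized discrepancy principle for discrete ill-posed problems. J. Sci. Comput. **63**, 163–184 (2015)
2. Bazán, F.S.V., Cunha, M.C., Borges, L.S.: Extension of GKB-FP algorithm to large-scale general-form Tikhonov regularization. Numer. Linear Algebra Appl. **21**, 316–339 (2014)
3. Braverman, M., Hazan, E., Simchowitz, M., Woodworth, B.: The gradient complexity of linear regression. arXiv:1911.02212 (2019)
4. Bürgisser, P., Cucker, F.: Smoothed analysis of Moore–Penrose inversion. SIAM J. Matrix Anal. Appl. **31**, 2769–2783 (2010)
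5. Davidson, K.R., Szarek, S.J.: Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, vol. I, pp. 317–366. North-Holland, Amsterdam (2001)
6. Dereziński, M., Epperly, E.N., Meyer, R.A.: The matrix-vector complexity of $Ax=b$. arXiv:2602.04842 (2026)
7. Geman, S.: A limit theorem for the norm of random matrices. Ann. Probab. **8**, 252–261 (1980)
8. Hinrichs, A., Krieg, D., Novak, E., Prochno, J., Ullrich, M.: Random sections of ellipsoids and the power of random information. Trans. Am. Math. Soc. **374**, 8691–8713 (2021); arXiv:1901.06639
9. Hnětynková, I., Plešinger, M., Strakoš, Z.: The regularizing effect of the Golub–Kahan iterative bidiagonalization and revealing the noise level in the data. BIT **49**, 669–696 (2009)
10. Hochstenbach, M.E., Reichel, L.: An iterative method for Tikhonov regularization with a general linear regularization operator. J. Integral Equ. Appl. **22**, 463–480 (2010)
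11. Khatri, C.G., Mardia, K.V.: The von Mises–Fisher matrix distribution in orientation statistics. J. R. Stat. Soc. Ser. B **39**, 95–106 (1977)
12. Lampe, J., Reichel, L., Voss, H.: Large-scale Tikhonov regularization via reduction by orthogonal projection. Linear Algebra Appl. **436**, 2845–2865 (2012)
13. Lu, S., Pereverzev, S.V., Shao, Y., Tautenhahn, U.: On the generalized discrepancy principle for Tikhonov regularization in Hilbert scales. J. Integral Equ. Appl. **22**, 483–517 (2010)
14. Reichel, L., Yu, X.: Matrix decompositions for Tikhonov regularization. Electron. Trans. Numer. Anal. **43**, 223–243 (2015)
15. Sankar, A., Spielman, D.A., Teng, S.-H.: Smoothed analysis of the condition numbers and growth factors of matrices. SIAM J. Matrix Anal. Appl. **28**, 446–476 (2006)
16. Silverstein, J.W.: The smallest eigenvalue of a large dimensional Wishart matrix. Ann. Probab. **13**, 1364–1368 (1985)
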